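# Trial & Error with Bounded Memory: Tight Bounds for Multi-Level Guessing

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers can be trained to solve combinatorial problems by guessing, checking and backtracking. Giannoulis, Pantis and Tzamos model this process by Min-Sum Set Cover. They prove that, with one level of $n$ possible guesses, a policy without memory is within the harmonic factor $H_n$ of the best ordering. We remove both restrictions and determine the optimal factor. For search trees with $n$ guesses and depth $d$, and policies with $m$ memory states, it is

$$\Theta\left(\Big(1+\frac{\ln n}{m}\Big)\Big(1+\frac{\ln d}{\ln (m+1)}\Big)\right),$$

uniformly in all three parameters. At depth 1, the factor lies between $H_n/m$ and $H_n/m+7$. For memoryless random walks on trees, the extension proposed in that work, it is $\Theta(\log n\cdot\log(d+1))$. The lower bounds apply to every finite-state policy, even when the solution is unique.

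## 1 Introduction

A language model that solves a combinatorial problem by trial and error must decide what to guess and when to backtrack. These decisions determine its reasoning time. A policy that ignores its failed attempts is simple to represent and train, but it repeats work. We ask how much time this costs, and how much memory recovers it.

Closest to our work, Giannoulis, Pantis and Tzamos [GPT25] consider $n$ choices, of which an unknown set $S\sim\mathcal D$ is valid. Their non-adaptive policies draw all guesses independently from one distribution $\pi$. Their main theorem states that, for every permutation $\tau$,

$$\min_{\pi}\ \mathbb E_{S\sim\mathcal D}\left[\frac1{\sum_{i\in S}\pi_i}\right]\le H_n\cdot\mathbb E_{S\sim\mathcal D}\big[\min\{i:\tau_i\in S\}\big].\tag{1}$$

When exactly one choice is valid, (1) is Arikan's guessing inequality [Ari96] combined with the optimal memoryless guessing rule [Boz12, HSM17]. Equality holds when choice $i$ is valid with probability proportional to $1/i^2$. An improvement must therefore enlarge the class of policies or the class of problems.

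[GPT25] identify non-adaptivity and depth 1 as the two limitations of their approach. They propose random walks on the search tree for several levels of guessing, and leave the analysis open. Their theorem gives a factor $dH_n$ at depth $d$, by sampling a node, walking to it and restarting.

In this work, we determine the optimal factor for every depth and every amount of memory (Table 1). Appendix A discusses further related work and the origins of our tools.

**Table 1:** Worst-case expected number of guesses, relative to the best ordering, for $n\ge2$.

| Depth | States | Bound from (1) | This work |
|---|---|---|---|
| $1$ | $m$ | $H_n$ | between $H_n/m$ and $H_n/m+7$ |
| $d$ | $1$ | $dH_n$ | $\Theta(\log n\cdot\log(d+1))$ |
| $d$ | $m$ | $dH_n$ | $\Theta\big((1+\frac{\ln n}{m})(1+\frac{\ln d}{\ln(m+1)})\big)$ |

## 2 Methodology

**Search trees.** An instance consists of a rooted tree and a distribution $\mathcal D$ over nonempty sets $S$ of non-root nodes, called *valid*. A *guess* moves from a node to one of its children. It costs one time unit and reveals only whether that child is valid. *Backtracking* to any ancestor is free. Charging one unit per backtracked edge would at most double the cost of a walk.

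An *order* $\tau$ lists the non-root nodes so that no node precedes its parent. Let $T(\tau\mid S)$ be the position of the first valid node, and let

$$\mathrm{OPT}=\min_\tau\ \mathbb E_{S\sim\mathcal D}[T(\tau\mid S)].$$

This is the cost of a searcher with unlimited memory who can resume from any node already reached.

**Definition 2.1.** An *$m$-state policy* $\pi$ is a time-homogeneous Markov chain on configurations $(u,s)$, where $u$ is a node and $s\in[m]$. It starts at the root. Each step is a guess or a move to a proper ancestor, and may change the state. The transition probabilities may depend on the tree and on $\mathcal D$, but not on $S$.

We let the chain run forever and write $T(\pi\mid S)$ for the expected number of guesses until it first reaches $S$. We abbreviate $T(\pi\mid\{i\})$ to $T(\pi\mid i)$. For $m=1$, these are the random walks proposed in [GPT25]. For $m=1$ and depth 1, they are the policies in (1).

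**Definition 2.2.** The *price of bounded memory* is

$$R(n,d,m)=\sup\ \frac{\inf_\pi\mathbb E_{S\sim\mathcal D}[T(\pi\mid S)]}{\mathrm{OPT}}.$$

The infimum is over $m$-state policies. The supremum is over instances with at most $n$ non-root nodes and depth at most $d$.

In this notation, (1) says that $R(n,1,1)\le H_n$.

**Summary of contributions.**

**The value of memory at depth 1.** We determine $R(n,1,m)$ within an additive constant (Theorem 3.1).

**A tight bound for every depth.** We determine $R(n,d,m)$ within an absolute constant factor (Theorem 4.1).

**A loss for multi-level guessing.** Our memoryless policies come with a loss that is convex in their weights and reduces to the loss in (1) at depth 1 (Remark C.3).

## 3 Depth-1 guessing – adding memory

### 3.1 Method overview

The factor $H_n$ arises because one distribution must serve all $\log n$ scales of the order at once. We divide these scales among $m$ phases. The policy stores only its current phase, and moves to the next one by a biased coin flip.

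A phase may end before it has found a valid choice in its range. Later phases therefore keep some probability on earlier choices. Giving an earlier choice $i$ probability roughly proportional to $1/\sqrt i$ costs only an additive constant.

### 3.2 Results

**Theorem 3.1.** *For all $n,m\ge1$,*

$$\frac{H_n}{m}\le R(n,1,m)\le\frac{\ln n}{m}+7\le\frac{H_n}{m}+7.$$

*Moreover, for every permutation $\tau$ there is an $m$-state policy $\pi$ with $T(\pi\mid S)\le(\frac{\ln n}{m}+7)\,T(\tau\mid S)$ for all $S$.*

The proof is in Appendix B. Up to the additive constant, each bit of memory halves the factor in (1), and no policy does better.

## 4 Beyond depth 1 – multi-level guessing

### 4.1 Method overview

A walk that backtracks to a node may not remember which children it has tried. We partition the tree into connected pieces of small degree, each of which can be traversed by Depth-First Search (DFS) with few states. Moves between pieces are random. The time to reach a node is then bounded by a total weight times an electrical resistance. We combine these walks in phases, arranged so that each node needs a DFS counter in only a few phases.

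For the lower bound, we use a tree whose branching exceeds what the memory can track and whose levels all have the same total length. Returning often to a high branching point wastes guesses on long paths. Returning rarely wastes guesses on leaves already seen. We show that every policy pays for this conflict at every level.

### 4.2 Results

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that, for all $m\ge1$ and $1\le d\le n$,*

$$c\,\Phi\le R(n,d,m)\le C\,\Phi,\qquad\text{where }\ \Phi=\Big(1+\frac{\ln n}{m}\Big)\Big(1+\frac{\ln d}{\ln(m+1)}\Big).$$

*Moreover, for every order $\tau$ there is an $m$-state policy $\pi$ with $T(\pi\mid S)\le C\Phi\cdot T(\tau\mid S)$ for all $S$. The lower bound holds even when $S$ is always a single leaf and the comparison is with a DFS order.*

The proof is in Appendices C and D. Two consequences follow directly.

First, the $O(\log n)$ guarantee of (1) does not extend to arbitrary trees. The optimal factor for memoryless walks is $\Theta(\log^2n)$.

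Second, a constant factor is achievable exactly when $m=\Omega(\log n)$ and $\log(m+1)=\Omega(\log d)$. Thus $\Theta(\log\log n+\log d)$ bits of memory, in addition to the current node, are necessary and sufficient.

## 5 Summary, limitations and future work

We determined the worst-case cost of bounded memory in trial-and-error search, within a constant factor at every depth and within an additive constant at depth 1.

Like (1), our upper bounds show that a restricted class contains a good policy. The policies are explicit once an order is given. We do not give an efficient algorithm for finding a good order on a tree from $\mathcal D$, and we report no experiments. Learning the pieces and their weights from a context, such as a Sudoku board, is a natural next step. The sharp constant in Theorem 4.1 also remains open.

## A Related work

**Guessing with little memory.** The optimal memoryless guesser samples in proportion to the square roots of the probabilities [Boz12, HSM17]. Merhav [Mer19] studies finite-state machines that generate the symbols of a randomized guess, at the level of exponential rates. Sampling from growing prefixes of a list appears in non-coordinated search [FKR16]. Advancing a phase counter by coin flips is the idea of approximate counting [Mor78]. A doubly logarithmic threshold involving memory is known for collaborative search in the plane [LLNR14].

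**Min-sum search and backtracking.** Min-Sum Set Cover is studied in [FLT04]. On trees, our benchmark is expanding search [AL13] with a set of targets. [OLLW18] bound search time in terms of a given guiding policy. [ABG26] find the optimal way to rewind a given Markov chain towards a designated target. [OT26] derive training objectives for particular search procedures, including one that backtracks to a random ancestor. Here the target is hidden, and we optimize over all chains with a given amount of memory.

**Tools.** The ranks in Lemma C.2 are a higher-degree version of Strahler numbers [Str57]. Lemma C.1 is an analogue, for our non-reversible walks, of the commute-time identity [CRR+89]. Convexity of effective resistance is known [GBS08]. The prior $1/i^2$ in our lower bounds is the equality case of the Cauchy–Schwarz step behind (1). The proofs below do not assume these results.

## B Proofs for depth-1 guessing

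Whenever an order $\tau$ is fixed, we label the non-root nodes $1,\dots,n$ by their positions. Then $T(\tau\mid S)=\min S$ and $T(\pi\mid S)\le T(\pi\mid\min S)$. To prove an upper bound with factor $A$, it therefore suffices to show that $T(\pi\mid i)\le Ai$ for every $i$.

### B.1 Running policies in phases

The following construction applies to any tree. Take policies $\pi_1,\dots,\pi_K$ and numbers $t_1,\dots,t_{K-1}>0$. Phase $p$ runs $\pi_p$ from the root. If $p<K$, then before each guess, with probability $1/(1+t_p)$, the walk instead returns to the root and starts phase $p+1$. Phase $K$ never ends.

State names are local to a node, so the number of states needed at a node is the sum of the numbers that the $\pi_p$ use there. Phase changes made at the root are merged with the next guess, so the result satisfies Definition 2.1.

**Lemma B.1.** *Fix a node $i$, and let $U_p$ be the expected number of guesses to reach $i$ from the start of phase $p$. Then $U_K=T(\pi_K\mid i)$. For $p<K$,*

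$$U_p=g_p\Big(1+\frac{U_{p+1}}{t_p}\Big)\qquad\text{with}\qquad g_p\le\min\{t_p,\,T(\pi_p\mid i)\}.$$

*If each guess of $\pi_p$ equals $i$ independently with probability $\alpha$, then $g_p=(\alpha+1/t_p)^{-1}$.*

*Proof.* Let $G$ be the possibly infinite number of guesses that $\pi_p$ needs to reach $i$. Let $Z$ be the number of guesses allowed by the coin flips. Then $Z$ is independent of $G$, is geometric with mean $t_p$, and satisfies $\Pr[Z>j]=t_p\Pr[Z=j]$. Put

$$g_p=\mathbb E\min\{G,Z\}=\sum_{j\ge0}\Pr[G>j]\Pr[Z>j]=t_p\Pr[Z<G].$$

The phase thus misses $i$ with probability $g_p/t_p$, which gives the recurrence. The last claim follows by substituting $\Pr[G>j]=(1-\alpha)^j$. ∎

### B.2 Proof of Theorem 3.1

*Upper bound.* The case $n=1$ is trivial. Otherwise, let $r=n^{1/m}>1$, $s_p=r^p$ and $A=\ln r+7$. For $x>0$ and $1\le p\le m$, define

$$F_p(x)=\begin{cases}\sqrt{xs_{p-1}/2},&x\le2s_{p-1},\\ x-s_{p-1},&x\ge2s_{p-1}.\end{cases}$$

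This function is continuous and increasing, and $F_p(x)\ge x/2$. Set $w_m=1/F_m$, and for $p<m$ set

$$w_p(x)=\frac1{F_p(x)}+\frac1{s_p-s_{p-1}}\left(\frac{F_{p+1}(x)}{F_p(x)}-1\right).$$

We claim that $w_p\ge0$ and $\sum_{i\le n}w_p(i)\le A$. Direct integration gives

$$\int_0^{2s_p}\frac{dx}{F_p(x)}=4+\ln(2r-1).$$

Since $s_m=n$ and $w_m$ is decreasing, this proves the claim for $p=m$.

Let $p<m$. On $(0,2s_p]$, the ratio $F_{p+1}/F_p$ is first constant and then proportional to $\sqrt x/(x-s_{p-1})$. Hence $w_p$ is nonincreasing there. On $[2s_p,\infty)$ we have $w_p=0$. So $w_p$ is nonnegative and nonincreasing everywhere. Using $F_p(x)\ge x/2$,

$$\int_0^{2s_p}\frac{F_{p+1}}{F_p}\,dx\le2s_{p-1}\sqrt r+\int_{2s_{p-1}}^{2s_p}\sqrt{\frac{2s_p}{x}}\,dx=4s_p-2s_{p-1}\sqrt r\le4s_p-2s_{p-1}.$$

Therefore $\sum_iw_p(i)\le\int_0^{2s_p}w_p\le6+\ln(2r-1)\le A$, as claimed.

Choose distributions $\pi_p$ with $\pi_p(i)\ge w_p(i)/A$. Run them in $m$ phases, with $t_p=A\delta_p$ and $\delta_p=s_p-s_{p-1}$. This uses $m$ states. We have $U_m\le AF_m(i)$. If $U_{p+1}\le AF_{p+1}(i)$, then Lemma B.1 gives

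$$U_p\le A\cdot\frac{1+F_{p+1}(i)/\delta_p}{w_p(i)+1/\delta_p}=AF_p(i).$$

By induction, $T(\pi\mid i)=U_1\le AF_1(i)\le Ai$.

*Lower bound.* Fix any $m$-state policy. Let $\alpha_s(i)$ be the probability that it guesses $i$ from the root in state $s$, and let $h_i=T(\pi\mid i)$. Given any history, the next guess is $i$ with probability at most $\max_s\alpha_s(i)$. Hence $1/h_i\le\sum_s\alpha_s(i)$, and so $\sum_i1/h_i\le m$.

Let $S=\{i\}$ with probability $q_i=1/(Zi^2)$, where $Z$ normalizes. By Cauchy–Schwarz,

$$\sum_iq_ih_i\ge\frac{(\sum_i\sqrt{q_i})^2}{m}=\frac{H_n^2}{Zm}.$$

The order $1,\dots,n$ costs $H_n/Z$, so the ratio is at least $H_n/m$. ∎

## C The upper bound on trees

For $b\ge1$, write $L_b=1+\log_{b+1}d$. Thus $\Phi=(1+\frac{\ln n}{m})L_m$.

### C.1 From weighted pieces to policies

Partition the non-root nodes into connected sets, called *pieces*, and give each piece $P$ a weight $x_P>0$. A piece *hangs from* the parent of its top node. Its *branching* is the largest number of children that one of its nodes has inside it. Let $W=\sum_P|P|x_P$.

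For a valid set $S$, define from the bottom up

$$C_P=\begin{cases}x_P,&P\cap S\ne\emptyset,\\[2pt] \dfrac{x_P\Lambda_P}{x_P+\Lambda_P},&P\cap S=\emptyset,\end{cases}$$

where $\Lambda_P$ is the sum of $C_Q$ over the pieces $Q$ hanging from nodes of $P$. Let $\Lambda_0$ be the corresponding sum for the root, and define

$$\mathcal L(x\mid S)=W/\Lambda_0.$$

For $S=\{i\}$, the recursion gives $\mathcal L(x\mid S)=W\rho(i)$, where $\rho(i)$ is the sum of $1/x_P$ over the pieces that meet the path from the root to $i$.

**Lemma C.1.** *There is a policy $\pi$ with $T(\pi\mid S)\le\mathcal L(x\mid S)$ for all $S$. It uses one state at the root. For $b\ge1$, it uses at most $b$ states at each node whose piece has branching at most $b$.*

*Proof.* A *tour* of $P$ guesses the nodes of $P$ in DFS preorder. Every guess arrives in state 1. At $u\in P$ in state 1, the walk chooses among the following actions in proportion to their weights:

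- For each piece $Q$ hanging from $u$, with weight $x_Q$, start a tour of $Q$. That tour ends at $(u,1)$.
- With weight $x_P$, advance the tour of $P$.

To advance, consider the successor of $u$ in the preorder of $P$. If it is a child of $u$, guess it. Otherwise, if it exists, it is the $j$-th child in $P$ of a proper ancestor $a$ of $u$, with $j\ge2$. Backtrack to $(a,j)$, from which that child is guessed deterministically. If there is no successor, backtrack in state 1 to the node from which $P$ hangs.

At the root, start a tour of a hanging piece $Q$ with probability $x_Q/X$, where $X$ normalizes. This defines a policy with the stated numbers of states.

If $Q$ hangs from a node of $P$, a tour of $P$ starts $x_Q/x_P$ tours of $Q$ in expectation. Between consecutive visits to the root, each piece $P$ is therefore toured $x_P/X$ times in expectation. So one such *round* makes $W/X$ guesses in expectation.

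Let $\theta_P$ be the probability that a tour of $P$, including its nested tours, reaches $S$. We show from the bottom up that $x_P\theta_P\ge C_P$. If $P$ meets $S$, then $\theta_P=1$. Otherwise, let $\lambda_u=\sum_Qx_Q\theta_Q$, summed over the pieces hanging from $u$. The tour advances from $u$ before a nested tour succeeds with probability $x_P/(x_P+\lambda_u)$. Hence

$$1-\theta_P=\prod_{u\in P}\frac1{1+\lambda_u/x_P}\le\frac1{1+\sum_u\lambda_u/x_P}\le\frac{x_P}{x_P+\Lambda_P},$$

which is the desired inequality.

Rounds are independent and identically distributed, and each succeeds with probability at least $\Lambda_0/X$. By Wald's identity, the expected number of guesses until the end of the first successful round is at most $W/\Lambda_0$. ∎

### C.2 Choosing the pieces

Labels increase along every path from the root. Such a path therefore meets an interval of labels in one contiguous segment.

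**Lemma C.2.** *Let $I$ be an interval of labels, let $b\ge1$ be an integer, and let $z>0$. Then $I$ can be partitioned into weighted pieces of branching at most $b$ such that:*

1. *$\sum_P|P|x_P\le6L_b|I|/z$;*
2. *the sum of $1/x_P$ over the pieces meeting any path from the root is at most $z$.*

*Proof.* Assume $I\neq\emptyset$, and work in the forest induced by $I$. Give its leaves rank 0. If the largest rank among the children of $u$ is $k$, give $u$ rank $k+1$ when at least $b+1$ children have rank $k$, and rank $k$ otherwise.

Let the pieces be the maximal connected sets of equal rank. They have branching at most $b$. Ranks do not increase downwards, so a path from the root meets at most one piece of each rank.

Let $n_k$ be the number of nodes of rank $k$, and let $\sigma=\sum_k\sqrt{n_k}$. Give each piece of rank $k$ the weight $\sigma/(z\sqrt{n_k})$. Then property 2 holds, and $\sum_P|P|x_P=\sigma^2/z$.

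By induction, a node of rank $k$ has at least $(b+1)^k$ leaves in its subtree of the forest. Each leaf lies in at most $d$ such subtrees. Hence $\sum_kn_k(b+1)^k\le d|I|$, and Cauchy–Schwarz gives

$$\sigma^2\le\left(\sum_kn_k\Big(1+\frac{(b+1)^k}{d}\Big)\right)\left(\sum_{k\ge0}\frac1{1+(b+1)^k/d}\right)\le2|I|\big(\lceil\log_{b+1}d\rceil+2\big)\le6L_b|I|.$$

Here the first $\lceil\log_{b+1}d\rceil$ terms of the second sum are at most 1 each, and the rest are bounded by $1,\frac12,\frac14,\dots$. ∎

### C.3 Proof of the upper bound in Theorem 4.1

Let $K=\lceil m/2\rceil$, and let $b\ge1$ be the largest integer with $b(b-1)\le\lfloor m/2\rfloor$. Then $(b+1)^3\ge2b(b+1)\ge m+1$, so $L_b\le3L_m$. Put

$$\ell=\left\lceil\frac{\log_2(n+1)}K\right\rceil,\qquad a_p=2^{p\ell},\qquad A=18(\ell+2)L_b.$$

Then $a_K>n$ and $A=O(\Phi)$.

*The policy of phase $p$.* This policy works on the rooted subtree of nodes with labels below $a_p$. Write $a=a_{p-1}$. Apply Lemma C.2 to each of the following intervals, intersected with $[n]$.

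| Interval | Branching bound | $z$ |
|---|---|---|
| old: $[1,\ a/2^{b-1})$ | $1$ | $a$ |
| recent: $[a/2^{b-1},\ a)$ | $b$ | $a$ |
| current: $[2^j,2^{j+1})$, for each $(p-1)\ell\le j<p\ell$ | $b$ | $2^j$ |

We have $L_1\le\log_2(b+1)\,L_b\le2^{b-1}L_b$. So each of these $\ell+2$ intervals contributes at most $6L_b$ to $W$.

The path to $i$ contains only labels at most $i$. If $i<a$, then $\rho(i)\le2a$. If $a\le i<a_p$, then

$$\rho(i)\le2a+\sum_{j:\,a\le2^j\le i}2^j\le a+2i\le3i.$$

Lemma C.1 therefore gives a policy $\pi_p$ with

$$T(\pi_p\mid i)\le A\max\{i,a_{p-1}\}\qquad\text{for all nodes }i<a_p.\tag{2}$$

Run $\pi_1,\dots,\pi_K$ in phases, with $t_p=2Aa_p$.

*Number of states.* A node $i$ is current in one phase. It is recent in phase $p$ only if $a_{p-1}\in(i,2^{b-1}i]$, and this interval contains $b-1$ powers of two. So $i$ needs up to $b$ states in at most $b$ phases, and at most one state in each other phase. The total is at most $K+b(b-1)\le m$. The root needs $K$ states.

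*Number of guesses.* Fix $i$, and let $p$ satisfy $a_{p-1}\le i<a_p$. We claim that $U_q\le2Aa_{q-1}=t_{q-1}$ for all $q>p$. For $q=K$ this follows from (2). For $p<q<K$, backward induction with Lemma B.1 and (2) gives

$$U_q\le Aa_{q-1}\Big(1+\frac{U_{q+1}}{t_q}\Big)\le2Aa_{q-1}.$$

The same step gives $U_p\le2Ai$, which for $p=K$ is immediate from (2). For $q<p$, Lemma B.1 gives $U_q\le t_q+U_{q+1}$. Hence

$$T(\pi\mid i)\le2Ai+2A\sum_{q=1}^{p-1}a_q\le2Ai+4Aa_{p-1}\le6Ai.\qquad∎$$

**Remark C.3.** The map $(x,\Lambda)\mapsto x\Lambda/(x+\Lambda)$ is concave and nondecreasing. So for a fixed partition, $\Lambda_0$ is concave in the weights, and $\mathcal L(x\mid S)$ is convex on $\{W=1\}$. This normalization loses nothing, because $\mathcal L$ is invariant under scaling. At depth 1, the loss is exactly $1/\sum_{i\in S}x_i$.

For $m=1$, the proof above uses one phase, and its pieces are paths. Since $\mathcal L$ does not increase when $S$ grows, the proof gives weights with $\mathcal L(x\mid S)\le A\cdot T(\tau\mid S)$ for all $S$. Minimizing the expected loss over the weights of this partition therefore achieves the optimal factor, up to a constant, against $\tau$.

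## D The lower bound on trees

Fix $m$, and let $b=4(m^2+1)$ throughout this appendix. Let $B_0$ be a single node. For $k\ge1$, the tree $B_k$ starts with a path of $b^k$ nodes, called its *stem*. The last node of the stem has $b$ children, each the top of a copy of $B_{k-1}$. Thus $B_k$ has $b^k$ leaves and $(k+1)b^k$ nodes.

DFS spends $k+1$ guesses per leaf. We show that an $m$-state policy spends at least

$$\gamma_k=\frac{(k+1)^2}{25}$$

guesses per distinct leaf, in expectation.

### D.1 The cost of one visit

**Lemma D.1.** *Let $p_1,\dots,p_J\in[0,1]$, $\mu=\max_jp_j$ and $q=1-\prod_j(1-p_j)$. Then $\sum_jp_j\ge q+(q-\mu)^2/2$.*

*Proof.* Reorder so that $p_1=\mu$, and put $q_j=1-\prod_{i\le j}(1-p_i)$. Then $q_j-q_{j-1}=p_j(1-q_{j-1})\le p_j\le\mu$. Therefore

$$\sum_jp_j-q=\sum_{j\ge2}p_jq_{j-1}\ge\sum_{j\ge2}(q_j-q_{j-1})(q_j-\mu)\ge\int_\mu^q(t-\mu)\,dt.\qquad∎$$

Suppose that the subtree of some non-root node is a copy $B$ of $B_k$. A *visit* to $B$ starts with a guess of its top node and ends with the first step out of $B$. The configuration reached by that step is its *exit*. Its *length* is the number of guesses it makes, including the first. Its *yield* is the number of distinct leaves it reaches.

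**Lemma D.2.** *Fix an $m$-state policy. Consider a visit to $B$ with a given entry state, conditioned to end at a given exit of positive probability. Let $cb^k$ be its expected length and $yb^k$ its expected yield. Then*

$$c\ge\gamma_kf(y),\qquad\text{where } f(y)=y+y^2/8.$$

*Proof.* Since $f$ is convex and $f(0)=0$, the inequality is preserved under mixtures, including mixtures with cases of zero yield. We use induction on $k$. For $k=0$ we have $c=y=1$, and the inequality holds.

Let $k\ge1$, and let $u$ be the last node of the stem. Condition further on the sequence $s_1,\dots,s_J$ of states in which the visit is at $u$. By convexity, it suffices to prove the inequality for each such sequence, and $c,y$ now denote the conditional values. If $J=0$, the yield is zero, so assume $J\ge1$.

*Cutting the visit into segments.* For $j<J$, segment $j$ runs from $(u,s_j)$ to $(u,s_{j+1})$. Segment $J$ runs from $(u,s_J)$ to the exit. By the Markov property, the segments are conditionally independent, and the law of segment $j<J$ depends only on $(s_j,s_{j+1})$. So the segments have at most $m^2+1=b/4$ different laws.

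A child copy of $B_{k-1}$ can be entered only from $u$. Each segment therefore contains at most one visit to a child copy, at its beginning. Let $c_jb^{k-1}$ and $y_jb^{k-1}$ be the expected length and yield of this inner visit, counting both as zero when there is none.

Fix the child copy, the entry state and the exit of the inner visit. The remaining conditioning then concerns only the trajectory outside the inner visit, so by the Markov property it does not change the law of that visit. The induction hypothesis and convexity give $c_j\ge\gamma_{k-1}f(y_j)$. The whole stem is guessed before segment 1, so

$$c\ge1+\frac{\gamma_{k-1}}b\sum_jf(y_j).\tag{3}$$

*Counting repeated leaves.* Let $p_j(w)$ be the probability that segment $j$ reaches the leaf $w$. Its average over the $b^k$ leaves is $y_j/b$. By independence, the average of $1-\prod_j(1-p_j(w))$ is $y$. Let $\bar\mu$ be the average of $\max_jp_j(w)$. Lemma D.1 and Jensen's inequality give

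$$\frac{(y-\bar\mu)^2}2\le\frac1b\sum_jy_j-y.\tag{4}$$

Let $E\subseteq[J]$ contain one segment of each law. Then $\max_jp_j(w)\le\sum_{j\in E}p_j(w)$ and $|E|\le b/4$. By Cauchy–Schwarz,

$$\bar\mu^2\le\Big(\frac1b\sum_{j\in E}y_j\Big)^2\le\frac1{4b}\sum_jy_j^2.\tag{5}$$

Since $y^2/4\le(y-\bar\mu)^2/2+\bar\mu^2/2$, inequalities (4) and (5) imply

$$\frac1b\sum_jf(y_j)\ge y+\frac{y^2}4=f(y)+\frac{y^2}8.$$

*Closing the induction.* Substitute this into (3) and apply the AM–GM inequality:

$$c\ge\gamma_{k-1}f(y)+1+\frac{\gamma_{k-1}y^2}8\ge\gamma_{k-1}f(y)+y\sqrt{\frac{\gamma_{k-1}}2}.$$

As $y\le1$, we have $y\ge\frac89f(y)$. Finally,

$$\frac89\sqrt{\frac{\gamma_{k-1}}2}=\frac{8k}{45\sqrt2}\ge\frac{3k}{25}\ge\gamma_k-\gamma_{k-1}.\qquad∎$$

### D.2 From visits to search time

Attach $N$ copies of $B_k$ to a root, and fix an $m$-state policy. A *round* runs from the root until the next return to the root, if there is one. It stays in a single copy.

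For a round started in state $s$, let $c_s\in[1,\infty]$ be its expected number of guesses, and let $p_s(w)$ be the probability that it reaches the leaf $w$. Then

$$c_s\ge\gamma_k\sum_wp_s(w).\tag{6}$$

This is trivial if $c_s=\infty$. Otherwise the round ends almost surely, because an infinite trajectory contains infinitely many guesses. Then (6) follows by averaging Lemma D.2 and using $f(y)\ge y$.

**Lemma D.3.** *On this tree there is a distribution over single leaves for which the cost of every $m$-state policy, divided by the cost of a fixed DFS order, is at least*

$$\text{(a)}\ \ \frac{k+1}{200}\ \text{ if }N=4,\qquad\qquad\text{(b)}\ \ \frac{k+1}{50m}\cdot\frac{(H_N-H_m)^2}{H_N}\ \text{ if }N>m.$$

*Proof.* Both distributions give positive probability to every leaf. We may therefore assume that $h_w=T(\pi\mid w)$ is finite for every leaf $w$. In particular, every leaf is reached almost surely.

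(a) Choose the valid leaf uniformly. Call a round *early* if fewer than $b^k$ distinct leaves were reached before it starts. The early rounds come first, and together they reach at least $b^k$ and fewer than $2b^k$ distinct leaves.

Whether a round is early is known when it starts. Summing (6) over rounds therefore shows that the early rounds make at least $\gamma_kb^k$ guesses in expectation. At least half of the $4b^k$ leaves are first reached after all early rounds. So the policy costs at least $\gamma_kb^k/2$, while DFS costs at most $4(k+1)b^k$.

(b) For each root state $s$, mark a copy in which a round from $s$ makes the largest expected number of guesses. At most $m$ copies are marked.

Fix a leaf $w$ in an unmarked copy. A round from any state $s$ makes at least $c_s/2$ guesses in expectation outside that copy. Let $\nu_s$ be the expected number of rounds started in state $s$ before $w$ is reached. All guesses that these rounds make in other copies precede the first arrival at $w$, and exactly one of these rounds reaches $w$. Hence

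$$h_w\ge\frac12\sum_s\nu_sc_s,\qquad 1=\sum_s\nu_sp_s(w).$$

States with $c_s=\infty$ have $\nu_s=0$, and we omit them. It follows that $1/h_w\le2\sum_sp_s(w)/c_s$. Summing over $w$ and using (6),

$$\sum_{w\text{ in unmarked copies}}\frac1{h_w}\le\frac{2m}{\gamma_k}.$$

Give each leaf of copy $i$ the probability $q_w=1/(Zi^2b^k)$, where $Z=\sum_{i\le N}i^{-2}$. The sum of $1/i$ over unmarked copies is at least $H_N-H_m$. By Cauchy–Schwarz,

$$\sum_wq_wh_w\ge\frac{\gamma_k}{2m}\Big(\sum_{w\text{ in unmarked copies}}\sqrt{q_w}\Big)^2\ge\frac{\gamma_kb^k}{2mZ}(H_N-H_m)^2.$$

DFS through the copies $1,\dots,N$ finishes copy $i$ after $i(k+1)b^k$ guesses, so it costs at most $(k+1)b^kH_N/Z$. Dividing gives (b). ∎

### D.3 Proof of the lower bound in Theorem 4.1

The tree with one guess shows that $R(n,d,m)\ge1$. Also, $\Phi$ is bounded when $n$ is bounded. We may therefore assume that $n$ exceeds a sufficiently large absolute constant.

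Let $k=\lfloor\ln d/(2\ln(2b))\rfloor$. Then $B_k$ has at most $(2b)^k\le\sqrt d$ nodes. For $N\le\sqrt n$, the tree of Lemma D.3 thus has depth at most $d$ and at most $n$ non-root nodes.

Since $2b=8(m^2+1)\le(m+1)^4$, we have $8(k+1)\ge\log_{m+1}d$. Together with $k+1\ge1$, this gives $k+1\ge L_m/9$.

If $m\ge\ln n$, then $\Phi\le2L_m$. Lemma D.3(a) gives

$$R(n,d,m)\ge\frac{L_m}{1800}\ge\frac{\Phi}{3600}.$$

If $m<\ln n$, take $N=\lfloor\sqrt n\rfloor>m$. Then $H_N\ge\frac12\ln n$, and $H_m\le1+\ln\ln n\le H_N/2$ for large $n$. Lemma D.3(b) gives

$$R(n,d,m)\ge\frac{(k+1)H_N}{200m}\ge\frac{L_m\ln n}{3600m}\ge\frac{\Phi}{7200}.\qquad∎$$
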